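# The limits of weight schemes for node-deletion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujito's generic local ratio algorithm approximates a node-deletion problem once it is supplied with a weight scheme. We ask for which graph properties a scheme of constant performance ratio exists at all, even with unlimited time to compute it. We consider hereditary properties that are determined by the blocks of a graph. If such a property has a constant-ratio scheme, then on graphs of sufficiently large girth its node-deletion problem is vertex cover, feedback vertex set, or trivial. If a property of this kind is also closed under subgraphs and bounds the chromatic number, then it has a constant-ratio scheme exactly when it bounds the length of cycles. If it is minor-closed, the best ratio on n-node graphs is either O(1) or Θ(n). In particular, the best ratio is Θ(n) for cacti, outerplanar graphs and treewidth at most η (η ≥ 2), although other methods approximate these problems within constant factors. For deleting all cycles longer than c, the best ratio is Θ(c). The lower bounds need no complexity assumption.

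## 1. Introduction

For a graph property π, the node-deletion problem ND(π) asks for a lightest set of nodes whose removal from a node-weighted graph leaves a graph satisfying π. Vertex cover (VC) and feedback vertex set (FVS) are the best known cases.

Fujito [12] gave one algorithm for all hereditary π, based on the local ratio principle [2]. Its only problem-specific ingredient is a *weight scheme*, a rule that assigns auxiliary node weights to every graph. The algorithm performs well if all minimal solutions have comparable auxiliary weight. Fujito found such schemes for several properties, and he remarked that the full power of the algorithm remained to be examined. This suggests the following question.

> For which properties does a good weight scheme exist?

Since the question ignores the time needed to find the weights, hardness of approximation does not answer it.

### 1.1. Known results on weight schemes and node-deletion

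Constant-ratio schemes exist when π has finitely many minimal forbidden graphs. They also exist for FVS [1, 4] and for certain other matroidal properties [12, 13]. These examples refuted the conjecture of Lund and Yannakakis [16] that constant ratios require finitely many forbidden graphs.

The quantity we study has been used to obtain upper bounds, as the strength of a valid inequality [5] and as the effectiveness of a weight function [3]. Lower bounds for local ratio algorithms were proved by Borodin, Cashman and Magen [7]. They work in a different, syntactic model and treat set cover, Steiner tree and interval scheduling. We know of no earlier classification of graph properties by the existence of good schemes.

Later approximation algorithms for node-deletion use additional devices. Fiorini, Joret and Pietropaoli [11] obtained ratio 9 for deletion to cacti. To handle rings of cycles, which they call necklaces, their primal-dual algorithm consults residual costs and controls the order in which nodes enter the solution. Kim, Lee and Thilikos [15] extended the constant ratio to all θ_c-minor-free classes by weighted protrusion replacement. Włodarczyk [17] obtained a randomized constant ratio for every minor-closed class of bounded treewidth. For unweighted graphs and treewidth bound η, ratio O(log η) is known [14].

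### 1.2. Our results and outline of the paper

We treat *block properties*, the hereditary properties that hold for a graph whenever they hold for all of its blocks. Examples include acyclic, cactus, outerplanar, planar, treewidth at most η, r-colorable, perfect and triangle-free. We prove the following.

- If a block property has a constant-ratio scheme, then among graphs of sufficiently large girth it holds for exactly the edgeless graphs, exactly the forests, or all of them (Theorem 9).
- A subgraph-closed block property of bounded chromatic number has a constant-ratio scheme iff it has bounded circumference. In that case the scheme can be chosen to run in polynomial time (Theorem 10).
- For a minor-closed block property that allows all cycles, the best ratio is Θ(n), the order already achieved by uniform weights. The same holds for bipartite graphs, perfect graphs and graphs without even cycles (Theorem 11).
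- For "no cycle is longer than c", with c ≥ 2 fixed, a deterministic polynomial time scheme achieves ratio 4c + 4, and no scheme does better than c/18 − 1 (Theorem 4).

The lower bounds apply to Fujito's algorithm, and to any analysis that bounds each local ratio step for all minimal solutions. They are not inapproximability results. They do show that no choice of weights alone could replace the additional devices of [11, 15, 17].

Section 2 fixes notation. Section 3 identifies the best ratio of the algorithm with a combinatorial parameter. Section 4 constructs schemes for bounded circumference. Section 5 derives the classification from three lemmas, which are proved in Section 6. Section 7 contains final remarks.

## 2. Notation and definitions

Graphs are finite and simple. We identify a property π with the class of graphs satisfying it. It is *hereditary* if it is closed under induced subgraphs. A *minimal forbidden graph* is a graph outside π whose proper induced subgraphs are all in π. A set S ⊆ V(G) is a *solution* if G − S ∈ π. Minimality of solutions refers to inclusion, and w(S) is the total weight of S.

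The cycle of length ℓ is C_ℓ. The *girth* and *circumference* of a graph are the lengths of its shortest and longest cycles. Forests have infinite girth. A *thread* of G is a path whose interior nodes have degree two in G. An *ear* of a subgraph Q is a path with distinct ends in Q and with no edge or interior node in Q.

A *block* is a maximal connected subgraph without a cut node. A *block property* is a hereditary property, containing K₁ but not all graphs, that contains every graph whose blocks it contains. Each of its minimal forbidden graphs is K₂ or is 2-connected. Blocks are induced subgraphs, and any two edges of a 2-connected graph lie on a common cycle. Hence, for a block property containing K₂:

(∗) If G has pairwise edge-disjoint subgraphs, all in π, such that every cycle of G lies in one of them, then G ∈ π.

A *proper subdivision* D of a graph B replaces each edge by a path of length at least two. We fix one interior node of each such path and call it the *marker* of that edge. Let s, t be distinct nodes of B. Every s–t path of D is induced, and a set of markers separates s from t in D iff the corresponding edges do so in B. A *chain* of copies of D is formed by identifying t in each copy with s in the next.

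## 3. The best ratio of the generic algorithm

As in [12], a *weight scheme* assigns to each graph G a nonnegative function w̄_G on V(G) that is positive on every node of every minimal solution. We bound its running time only where this is stated.

Given G with positive weights w, the algorithm LocalRatio returns ∅ if G ∈ π. Otherwise it does the following.

1. Subtract from w the largest multiple of w̄_G that leaves w nonnegative. Let Z be the set of nodes whose weight becomes zero.
2. Recursively compute a solution S′ of G − Z.
3. Discard redundant nodes of Z from S′ ∪ Z, and return the resulting minimal solution.

By [12, Theorem 4], its performance ratio is at most the largest quotient w̄_H(S)/w̄_H(S*). Here H ranges over the induced subgraphs of the input that violate π, and S, S* range over the minimal solutions of H.

For G ∉ π, call a nonnegative function w *α-effective* if

1 ≤ w(S) ≤ α for every minimal solution S of G.

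Every solution then has weight at least 1. Let λ(G) be the least α for which such a function exists. It is the optimum of a linear program. Let λ_π(n) be the maximum of λ(G) over graphs G ∉ π with at most n nodes, or 1 if there are none. Put λ(π) = sup_n λ_π(n). Uniform weights show that λ_π(n) ≤ n.

**Proposition 1.** *For hereditary π, the infimum over all weight schemes of the performance ratio of LocalRatio on graphs with at most n nodes is λ_π(n). If α-effective functions can be computed in polynomial time, then there is a polynomial time scheme of ratio α + 1.*

**Proof.** Add ε/|V(G)| to every value of an α-effective function on G. This gives a scheme, of ratio at most α + ε by the theorem quoted above.

Conversely, fix a scheme and a graph G ∉ π. Let S and S* be a heaviest and a lightest minimal solution under w̄_G, so that w̄_G(S)/w̄_G(S*) ≥ λ(G). Take input weights w̄_G on S and w̄_G + ε elsewhere. The first step gives Z = S, so the output is S. The optimum is at most w̄_G(S*) + ε|V(G)|. Let ε tend to zero. □

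Thus a constant-ratio scheme exists iff λ(π) < ∞.

Our first lower bound uses the following graph B_m. Take three disjoint paths x_{0,j} x_{1,j} … x_{m,j} (j = 1, 2, 3), called *rails*. Make x_{i,1}, x_{i,2}, x_{i,3} a triangle for each i. Add a node s adjacent to the first triangle and a node t adjacent to the last. Then B_m has 3m + 5 nodes.

**Lemma 2.** *Let G contain a proper subdivision D of B_m. Suppose that a set of markers is a solution of G iff it separates s from t in D. Then λ(G) ≥ m/3.*

**Proof.** Let w be α-effective. For each 1 ≤ i ≤ m, the markers of the three edges x_{i−1,j} x_{i,j} form a solution. So the markers of some rail, say the third, have total weight at least m/3.

Let A consist of s, the first rail, and the nodes x_{i,3} with i even. Both A and its complement induce connected subgraphs of B_m. The edges leaving A therefore form a minimal s–t cut, and this cut includes every edge of the third rail. Its markers form a minimal solution of weight at least m/3. □

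## 4. Properties of bounded circumference

Fix c ≥ 2. Call a cycle *short* if its length is at most c, and *long* otherwise. A *cluster* of G is a maximal subgraph among those that are a single edge, or are 2-connected and have no long cycle.

Removing small obstructions until clusters barely overlap is an idea used by Bonnet, Brettell, Kwon and Marx [6] for blocks of bounded size. Our clusters may be arbitrarily large. Their diameter is at most c/2, however, since two nodes of a 2-connected cluster lie on a short cycle.

**Lemma 3.** *If G has no long cycle of length at most 2c, then distinct clusters share at most one node.*

**Proof.** We first show that a cluster Q has no ear P of length at most c. Let u, v be the ends of such an ear, and let P₀ be a shortest u–v path in Q. The cycle P ∪ P₀ has length at most 3c/2, so it is short.

Consider another u–v path P′ in Q. Let x be the last node of its common initial segment with P₀, and let y be the next node of P₀ that lies on P′. Replacing P′[x,y] by P₀[x,y] gives a path P″ with a longer initial segment in common with P₀. By induction P ∪ P″ is short. The two exchanged subpaths form a cycle of Q, so |P′| ≤ |P″| + c. Hence P ∪ P′ has length at most 2c and is short too. Thus Q ∪ P is 2-connected and has no long cycle, contrary to maximality.

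Now let another cluster Q′ share two nodes with Q. It has an edge f outside Q with an end u in Q. If Q′ is a single edge, then f is an ear of Q. Otherwise Q′ has a short cycle through f and a common node other than u, and this cycle contains an ear of Q. Both cases are impossible. □

**Theorem 4.** *Let π be "no cycle is longer than c", with c ≥ 2 fixed. Then c/18 − 1 ≤ λ(π) ≤ 4c + 3, and there is a polynomial time scheme of ratio 4c + 4.*

**Proof.** For the lower bound we may assume that m = ⌊(c − 10)/6⌋ is positive. Subdivide each edge of B_m once. All cycles of this graph have length at most 6m + 10 ≤ c. Add an s–t ear of length c + 1. Lemma 2 applies and gives λ(π) ≥ m/3 ≥ c/18 − 1.

For the upper bound let G ∉ π. If G has a long cycle of length at most 2c, the indicator function of that cycle is 2c-effective. Assume it has none. By Lemma 3 the clusters partition E(G), and a cycle is long iff it lies in no single cluster. Two distinct edges belong to the same cluster iff they lie on a short cycle, so the clusters can be found in polynomial time.

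*The weights.* Form the bipartite incidence graph of the nodes and the clusters of G. Let I be its largest subgraph of minimum degree at least two. Call the nodes of G that belong to I *ports*. By maximality, a node lying in two clusters of I is a port.

A long cycle splits into at least two maximal segments, each inside one cluster. These clusters, together with the nodes at which the cluster changes, form a closed walk without repeated edges in the incidence graph. We call it the *trail* of the cycle. It lies in I. In particular the cyclomatic number μ of I (edges minus vertices plus components) is positive.

Let Q be a cluster of I with a ports. In a breadth-first tree of Q rooted at a port, take the union T_Q of the paths from the root to the other ports. Then

|V(T_Q)| ≤ 1 + (a − 1)c/2. (1)

Let F be the union of the trees T_Q. It arises from I by replacing stars with trees on the same ports. So F has cyclomatic number μ and minimum degree at least two. In both F and I,

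Σ_v (d(v) − 2) ≤ 2μ. (2)

Put w(v) = (d_F(v) − 1)/μ on V(F), as is usual for FVS [1], and put w(v) = 0 elsewhere. Every cycle of F is long, and deleting v lowers the cyclomatic number of any subgraph of F by at most d_F(v) − 1. Hence every solution S has w(S) ≥ 1. By (2),

w(S) ≤ 2 + |S ∩ V(F)|/μ. (3)

*Counting a minimal solution.* Let S be minimal. For v ∈ S, let C(v) be a long cycle meeting S only in v.

Call a vertex of I *branching* if its degree is at least three. For a ≥ 3, the right side of (1) is at most (a − 2)(c + 1). So by (2), at most 2(c + 1)μ nodes of F are branching ports or lie in T_Q for a branching Q. Call the other nodes of F *ordinary*.

Deleting the branching vertices from I leaves paths and cycles, which we call *strands*. A component of I that is a cycle gives one strand. In any other component, each strand uses two edge-ends at branching vertices, and d ≤ 3(d − 2) for d ≥ 3. Applying (2) to each component shows that there are at most 3μ strands.

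An ordinary node v has a *position* on a strand. This is v itself if v is a port, and otherwise the unique cluster of I containing v. By (1), at most c/2 ordinary nodes share a position.

For ordinary v ∈ S, the trail of C(v) visits the position of v. This is clear if v is not a port. If v is a port, a segment of C(v) containing v lies in a cluster with only two ports, and so ends at v. Since the vertices of a strand have degree two in I, the trail visits every vertex of that strand exactly once.

Suppose that ordinary nodes u, v ∈ S have different positions on one strand. Neither is a port, since C(u) avoids v and C(v) avoids u. Let Q be the position of u. Each of the two cycles has exactly one segment in Q, joining its two ports. The segment of C(v) avoids S, because v ∉ Q. Substitute it for the segment of C(u). The rest of C(u) meets Q only in its ports, so we obtain a long cycle avoiding S. This is a contradiction.

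Therefore |S ∩ V(F)| ≤ 2(c + 1)μ + 3cμ/2. By (3), w(S) ≤ 7c/2 + 4 ≤ 4c + 3. Proposition 1 completes the proof. □

**Corollary 5.** *Every block property of bounded circumference has a polynomial time scheme of constant ratio.*

**Proof.** Let c ≥ 2 bound the circumference, and let Ω be the set of minimal forbidden graphs with no long cycle. A 2-connected graph of circumference at most c has no path of length c² [9]. The graphs with no path of a given length contain no infinite antichain under the induced subgraph relation [8]. Hence Ω is finite, and π can be recognized in polynomial time.

If G has an induced subgraph H ∈ Ω, the indicator function of H is |V(H)|-effective. Otherwise the solutions of G are exactly the sets meeting all long cycles, and we use the function constructed for Theorem 4. □

## 5. Properties that allow long cycles

We now show that if a block property allows infinitely many cycles, a good scheme forces it to allow much more. There are three steps. The first produces some subdivision of every graph.

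**Lemma 6.** *Let π be a block property containing infinitely many cycles. Suppose that some graph has no proper subdivision in π. Then there are constants a, b > 0 such that λ_π(aℓ) ≥ bℓ for all sufficiently large ℓ with C_ℓ ∈ π.*

The second step shows that the lengths of long threads are irrelevant.

**Lemma 7.** *Let π be a block property containing infinitely many cycles, with λ(π) < ∞. Then, for some L, no minimal forbidden graph has a thread of length L.*

The third step removes the need for subdivisions.

**Lemma 8.** *Let π be hereditary. Suppose that every minimal forbidden graph is connected, has minimum degree at least two, and has no thread of length L. If k is an integer with k > 2λ(π), then π contains every graph of girth at least 8Lk.*

The proofs are given in Section 6. Together the lemmas yield our main result.

**Theorem 9.** *Let π be a block property that has a weight scheme of constant ratio. Then there is g such that the graphs of girth at least g satisfying π are exactly*

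*(i) the edgeless graphs, or*

*(ii) the forests, or*

*(iii) all graphs of girth at least g.*

**Proof.** If K₂ ∉ π we have (i). Otherwise π contains all forests. If it contains only finitely many cycles, choose g larger than all their lengths. A shortest cycle of a graph is induced, so (ii) holds. If π contains infinitely many cycles, Lemmas 7 and 8 give (iii). □

All three cases occur, as VC, FVS and triangle-free deletion show.

**Theorem 10.** *Let π be a subgraph-closed block property of bounded chromatic number. The following are equivalent.*

*(a) Some weight scheme has constant ratio.*

*(b) Some polynomial time weight scheme has constant ratio.*

*(c) π has bounded circumference.*

**Proof.** Corollary 5 shows that (c) implies (b), and (b) implies (a). Assume (a). There are graphs whose girth and chromatic number are both arbitrarily large [10], so case (iii) of Theorem 9 is impossible. Thus C_ℓ ∉ π for all large ℓ, and closure under subgraphs gives (c). □

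For minor-closed properties there is no intermediate growth rate.

**Theorem 11.** *Let π be a block property closed under minors, or merely under topological minors. If π excludes some cycle, then λ_π(n) = O(1). Otherwise λ_π(n) = Θ(n). Moreover, λ_π(n) = Θ(n) for the properties "bipartite", "perfect" and "no even cycle".*

**Proof.** If a cycle is excluded, the circumference is bounded and Corollary 5 applies. Otherwise take any H ∉ π. No subdivision of H is in π, so Lemma 6 applies for all large ℓ. Since λ_π is nondecreasing, λ_π(n) = Ω(n).

The property "no even cycle" contains all odd cycles and no subdivision of K₄, so the same argument works for it.

Finally, subdivide each edge of B_m once and add an s–t ear of length three. This graph has O(m) nodes and satisfies the hypothesis of Lemma 2 for "bipartite". It is triangle-free, so its induced subgraphs are perfect iff they are bipartite. □

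## 6. Proofs of Lemmas 6–8

The first two proofs share a device for controlling lengths. For a proper subdivision D with distinguished nodes s and t, let p be the number of its s–t paths, and let σ be the sum of their lengths. Suppose that one path has been prescribed in each of M copies of D. We can choose paths in (p − 1)M further copies so that each of the p paths is used exactly M times. The total length is then Mσ, whatever was prescribed.

### 6.1. Subdivisions

We prove Lemma 6. Choose a graph H with the fewest edges among those having no proper subdivision in π. It is not a forest, so it has an edge st on a cycle. Let D ∈ π be a proper subdivision of H − st, with q markers. By the choice of H,

adding an s–t ear of length at least two to D gives a graph outside π. (4)

Let C_ℓ ∈ π with ℓ ≥ σ + 2, and put M = ⌊(ℓ − 2)/σ⌋. Form a chain of pM copies of D, and join its ends by a new path of length ℓ − Mσ ≥ 2. Call the resulting ring R. (For cacti, such rings are essentially the necklaces of [11].) The first M copies are *test copies* and the others are *spare copies*. Put α = λ_π(|V(R)|). We shall show that

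M ≤ q²α. (5)

Since |V(R)| ≤ (p|V(D)| + 1)ℓ, this proves the lemma.

Any cycle of R that is not inside one copy crosses every copy from s to t. By (∗), a set of markers that separates s from t in even one copy is therefore a solution.

*Thinning the ring.* We construct graphs R = G₀ ⊇ G₁ ⊇ … ⊇ G_q by deleting markers of test copies, always keeping an s–t path in each copy.

If G_j ∉ π, take an α-effective function on G_j, and call a marker *heavy* if its weight is at least 1/q. The markers of one copy that are not heavy have total weight less than 1. They do not form a solution, so this copy has an s–t path in G_j whose markers are all heavy. If G_j ∈ π, declare all its markers heavy. In either case, a minimal solution of G_j contains at most qα heavy markers.

Consider a test copy with more than one s–t path in G_j. Its heavy path contains a marker that is avoided by another of these paths. Select one such marker in each such copy. Let Z_j be the selected set, and put G_{j+1} = G_j − Z_j. A copy has only q markers, so every test copy has exactly one s–t path in G_q.

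Now choose paths in the spare copies that bring the total length to Mσ. Let S_q consist of the markers of spare copies that are not on the chosen paths. In G_q − S_q exactly one cycle C goes around the ring, and its length is ℓ. It shares no edge with another cycle, since otherwise some copy would have a second s–t path. So C is a block, and every other 2-connected block lies inside a copy of D. Hence S_q is a solution of G_q.

*Restoring the ring.* For j = q − 1, …, 0, the set S_{j+1} ∪ Z_j is a solution of G_j. Choose a minimal solution S_j inside it. Then |S_j ∩ Z_j| ≤ qα. Since S_q avoids the test copies, S₀ contains at most q²α of their nodes, all of them markers. Also, S₀ avoids C.

If (5) failed, S₀ would avoid some test copy entirely. This copy and C would induce in R − S₀ a graph of the kind described in (4). That is impossible, since R − S₀ ∈ π. □

### 6.2. Threads

We prove Lemma 7. Choose m > 3λ(π). By Lemma 6, some proper subdivision D of B_m is in π. Define p and σ for this D, and put L = σ + 2.

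Suppose that a minimal forbidden graph H has a thread of length L. Let P be this thread without its first and last edges. Form G from H by replacing P with a chain of p copies of D. Let X be a set of markers of the first copy.

If X does not separate s from t in that copy, choose a surviving s–t path there. Use the other p − 1 paths in the other copies. Together they form a thread of length σ in place of P. So G − X contains an induced copy of H, and X is not a solution.

If X separates s from t, every cycle of G − X lies in one copy of D, or in H minus the interior of P. The latter graph is in π by the minimality of H. By (∗), X is a solution.

Lemma 2 now gives λ(G) ≥ m/3 > λ(π), a contradiction. □

### 6.3. Large girth

We prove Lemma 8 by induction over a larger family of graphs. Note that k ≥ 3 and that π is closed under disjoint unions.

An *assembly* is a graph with a set of *terminals*, each having one of k colors, and a collection of subgraphs called *beads*, subject to three conditions.

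1. Each edge and each non-terminal node belongs to exactly one bead.
2. The terminals of a bead have distinct colors, and their pairwise distances within the bead are at least 2L.
3. Each bead has girth at least 8Lk.

Beads need not be connected. No two terminals are adjacent, and all edges at a non-terminal node belong to its bead. Hence any union of beads and terminals is an induced subgraph. Deleting terminals from an assembly leaves an assembly.

A graph of girth at least 8Lk is an assembly with one bead and no terminals. It therefore suffices to show that every assembly is in π.

Call a bead *cyclic* if it contains a cycle. The *type* of an assembly is (r, h), where r is the largest number of nodes in a cyclic bead and h is the number of cyclic beads of that size. The type is (0, 0) if no bead is cyclic. Suppose that W is an assembly outside π of lexicographically least type (r, h).

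*Case 1: no bead is cyclic.* Let H be a minimal forbidden induced subgraph of W. Since H has an edge, it has a non-terminal node. Let K be a component of H minus its terminals. Then K, together with the edges of H leaving it and their ends, forms a tree T inside one bead.

Nodes of K have the same degree in T as in H, which is at least two. Each terminal in T is a leaf, because K is connected. So the leaves of T are exactly its terminals, and they are at pairwise distance at least 2L.

If T is a path, it is a thread of H of length at least 2L. Otherwise some node of degree at least three is joined to two leaves by threads, and one of these has length at least L. Both outcomes contradict the hypothesis.

*Case 2: some bead is cyclic.* We first arrange that every cyclic bead has terminals of all k colors. Consider a cyclic bead with fewer than k terminals, and let C be a shortest cycle in it. Distances along C equal distances in the bead. So fewer than 8L nodes of C are at distance less than 2L from any given terminal. Since |C| ≥ 8Lk, some node of C is at distance at least 2L from all terminals of the bead. It lies in no other bead, and we make it a terminal of a missing color. Repeating this step changes neither the graph nor its type.

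Fix a cyclic bead with r nodes, and let u_i be its terminal of color i. Obtain W_i from W by removing u_i, along with the edges and non-terminal nodes of all beads containing u_i. All other terminals are kept. Then W_i has fewer than h cyclic beads with r nodes.

We construct a new assembly G. Take disjoint copies W_i¹ and W_i² of W_i, for 1 ≤ i ≤ k. Let U^j be the set of terminals of W₁^j, …, W_k^j. For each terminal z ∈ U², say of color i, add fresh copies of the beads of W that contain u_i. Put z in the role of u_i, and take the other terminals of these beads in W_i¹. Then

z, W_i¹ and the beads added for z induce a copy of W. (6)

Do the same for each z ∈ U¹, with the superscripts exchanged.

Every cyclic bead of G has at most r nodes and has all k colors. Deleting the terminals of one color therefore lowers the type. So U¹ ∪ U² is the union of k disjoint solutions.

We claim that U² is a minimal solution. In G − U², the remaining terminals of any one bead all belong to a single W_i¹. Thus G − U² is a disjoint union of assemblies of two kinds:

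- for each i, the terminals of W_i¹ together with all beads containing one of them;
- single beads without terminals.

A cyclic bead of G that belongs to no W_i¹ has a terminal in U², and so has lost a node. Hence each of these assemblies has fewer than h cyclic beads with r nodes, and no larger ones. Each has smaller type than W and is in π, so U² is a solution. By (6), it is minimal. By symmetry, U¹ is also a minimal solution.

A λ(G)-effective function w on G now gives

k ≤ w(U¹) + w(U²) ≤ 2λ(G) ≤ 2λ(π),

contrary to the choice of k. □

## 7. Concluding remarks

Among block properties, VC and FVS are the only nontrivial behaviors at large girth that are compatible with a constant-ratio weight scheme. Among subgraph-closed block properties of bounded chromatic number, such schemes reach exactly as far as bounded circumference.

The block hypothesis cannot be dropped from Theorems 9–11. The property "each component has at most one cycle" is minor-closed and allows all cycles, yet it has a scheme of ratio 2 [12]. Lemma 8 does apply beyond block properties. For example, it rules out a constant-ratio scheme for d-degenerate graphs when d ≥ 2, since the minimal forbidden graphs then have minimum degree at least three and unbounded girth.

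We have not classified the block properties in case (iii) of Theorem 9, nor those in case (ii) that have unbounded circumference, such as "chordal". It would also be interesting to know whether the gap between O(1) and Θ(n) persists for all minor-closed properties.
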